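# Reach-avoid Verification by Convex Optimization Is Complete, with Degree Polylogarithmic in the Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Zhan, Fränzle, Wang and Liu showed that the reach-avoid property of a polynomial differential equation follows from the existence of a guidance-barrier function, and they search for one by semi-definite programming. We prove the converse for their program and bound the degree at which it succeeds. Suppose that all trajectories from the initial set, enlarged by $\delta$, reach depth $\eta$ in the target within time $T$ while keeping a safety margin $\delta$. Then the program is feasible at degree $(e^{CT}+1/\eta+\log(1/\delta)+\ell)^{\kappa}$, where $\ell$ is the description size of the initial set, $C$ depends on the system, and $\kappa$ depends only on the dimension. The bound includes all sum-of-squares multipliers. It holds for every positive discount factor and for a large class of state-dependent ones, without stability, transversality or boundary-smoothness assumptions. Examples show that powers of $e^T$, $1/\eta$ and $\log(1/\delta)$ are each unavoidable, and that the undiscounted program is incomplete.

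## I. Introduction

A system has the reach-avoid property if every trajectory from an initial set enters a target set in finite time without first leaving a safe set. Xue et al. [1] reduce this property to linear inequalities on an unknown guidance-barrier function. For polynomial data these become a semi-definite program, whose degree is raised until it is feasible. Their results are sufficient conditions. They leave open whether the search terminates, at which degree, and how the discount term should be chosen.

The degree matters most when trajectories pass within a small margin $\delta$ of the unsafe states. The usual route to a degree bound approximates a value function by a polynomial and then applies an effective Positivstellensatz. In general each step costs a power of $1/\delta$. We show that a power of $\log(1/\delta)$ suffices.

The idea is to stop each trajectory inside the target and ask how far one can run backwards from the stopping point before meeting the unsafe states. This time is a nonsmooth function of the stopping point, but a regularized version has a rational approximation of polylogarithmic degree. The stopping point does not change as the initial state moves along its trajectory towards the target. The denominator can therefore be cleared without disturbing the differential inequality.

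Our contributions are the following.

1. The program of [1] is complete for every admissible discount function, at a degree polylogarithmic in $1/\delta$ (Theorem 1 and Corollary 1).
2. The dependence on each of $T$, $\eta$ and $\delta$ has the correct form, up to the exponent. Completeness fails for the zero discount factor (Examples 1–4).

### Related Work

The conditions of [1] build on [2], [3]. Converse theorems are known for safety [2], [4], reach-avoid-stay specifications [5], finite-time safety [6] and discrete-time reach-avoid problems [7]. Closest to Corollary 1 are the completeness theorems of Xue [8], [9] for sum-of-squares verification of stochastic differential equations. These are qualitative and assume uniform ellipticity, which excludes ordinary differential equations. Corollary 1 is a deterministic counterpart. The main novelty here is the degree bound.

Degree bounds are known for Lyapunov functions [10], [11]. The convergence rates in [12], [13] for moment hierarchies of dynamical problems are at best inverse polynomial. Certifying a *prescribed* positive polynomial requires, in the worst case, a degree that grows as a power of the inverse margin [14], [15]. We avoid that obstruction by constructing the function together with its certificate. We know of no earlier polylogarithmic bound for reach-avoid certificates.

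Several of our tools are borrowed. Integration along the flow is standard in converse Lyapunov theory [10]. We use Newman's approximation of $|u|$ [16], and clearing its denominators to represent sets by signs goes back to [17]. Lemma 3 is a parametric version of the scheme of [18], which perturbs a polynomial, factors it approximately and absorbs the error. The Chebyshev argument in Lemma 1 appears in [19], and sums of squares of analytic functions are used in [15].

Section II fixes the problem, Section III proves the main theorem, Section IV gives the lower bounds, and Section V concludes. Four technical lemmas are proved in the Appendix.

## II. Preliminaries

We abbreviate "sum of squares" to SOS. The set $\mathcal Q(q_1,\dots,q_k)$ consists of the polynomials $\sigma_0+\sum_i\sigma_iq_i$ with all $\sigma_i$ SOS. In $\mathcal Q_d$ every term has degree at most $d$. The norm $\|p\|$ is the sum of the moduli of the coefficients of $p$. We write $u_\pm=\max(\pm u,0)$, and $\log$ is to base 2.

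We use two classical theorems. If $\{q\ge0\}$ is compact, every polynomial positive on it lies in $\mathcal Q(q)$ (Schmüdgen [20]). If $\mathcal Q(q_1,\dots,q_k)$ contains some $R^2-|x|^2$, it contains every polynomial positive on $\{q_1,\dots,q_k\ge0\}$ (Putinar [21]).

### A. Problem Statement

Consider $\dot x=f(x)$ on $\mathbb R^n$, with $f$ polynomial and trajectories $\phi_x(t)$. Put $\mathcal Lv=\nabla v\cdot f$. As in [1], the safe set $\mathcal X=\{h<0\}$ is bounded with $\partial\mathcal X=\{h=0\}$, and the target is $\mathcal X_r=\{g<0\}\subseteq\mathcal X$, where $h$ and $g$ are polynomials. Let $\mathcal D=\{h\le0,\ g\ge0\}$, and fix $R\ge1$ with $\overline{\mathcal X}\subseteq\{|x|<R\}$.

The initial set and its enlargement are
$$\mathcal X_0=\{l_1,\dots,l_k\le0\}\subseteq\mathcal X,\qquad \mathcal X_0^\delta=\{l_1,\dots,l_k\le\delta\}.$$
The $l_i$ are polynomials, and $l_1=|x|^2-R^2$ is the customary redundant constraint. We use non-strict inequalities because the program of [1] certifies this closed set in any case. Let $\ell$ bound $k$, all $\deg l_i$ and all $\log\|l_i\|$.

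**Definition 1.** The set $\mathcal{RA}$ consists of the states $x$ for which some $\tau\ge0$ satisfies $\phi_x(\tau)\in\mathcal X_r$ and $\phi_x([0,\tau])\subseteq\mathcal X$. The *reach-avoid property* is $\mathcal X_0\subseteq\mathcal{RA}$. For $T\ge1$, $0<\eta\le1$ and $0<\delta\le\frac12$, the set $\mathcal{RA}(T,\eta,\delta)$ consists of the states $x$ for which some $\tau\in[0,T]$ satisfies
$$g(\phi_x(\tau))\le-\eta,\qquad h(\phi_x(t))\le-\delta\quad\forall t\in[0,\tau].$$

### B. Existing Methods

**Proposition 1** ([1, Propositions 4, 5 and 7]). *Let $\beta$ be a polynomial, nonnegative on $\mathcal D$. If $v,w\in C^1$ satisfy*
$$\mathcal Lv\ge\beta v\ \text{ and }\ \mathcal Lw\ge v\ \text{ on }\mathcal D,\qquad v\le0\ \text{ on }\partial\mathcal X,\tag{1}$$
*then $\{x\in\overline{\mathcal X}\mid v(x)>0\}\subseteq\mathcal{RA}$.*

Indeed, a positive value of $v$ cannot decrease while the trajectory is in $\mathcal D$. The trajectory therefore avoids $\partial\mathcal X$, and $w$ grows at least linearly until the target is entered.

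The semi-definite program of [1] asks for polynomials $v,w$ of degree at most $d$ with
$$\begin{aligned}v-\epsilon&\in\mathcal Q_d(-l_1,\dots,-l_k),&\mathcal Lv-\beta v&\in\mathcal Q_d(-h,g),\\ -v&\in\mathcal Q_d(h,-h),&\mathcal Lw-v&\in\mathcal Q_d(-h,g).\end{aligned}\tag{2}$$
By scaling, the value of $\epsilon>0$ is irrelevant. A constant $\beta>0$ gives *exponential* guidance-barrier functions, for which one may take $w=v/\beta$. The choice $\beta=0$ gives *asymptotic* ones.

**Definition 2.** A polynomial $\beta\in\mathcal Q(-h,g)$ is *admissible* if no trajectory stays in $\mathcal D\cap\{\beta=0\}$ for all $t\ge0$.

By the two theorems above, every polynomial positive on $\mathcal D$ is admissible.

## III. Reach-avoid Verification

**Theorem 1.** *Let $\beta$ be admissible. There are constants $\kappa=\kappa(n)$ and $C=C(f,g,h,\beta,R)$ with the following property. Whenever $\mathcal X_0^\delta\subseteq\mathcal{RA}(T,\eta,\delta)$, program (2) is feasible for some*
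$$d\le\Big(e^{CT}+\frac1\eta+\log\frac1\delta+\ell\Big)^{\kappa}.$$
*Moreover, $v$ can be chosen positive on all of $\mathcal{RA}(T,\eta,\delta)$.*

Thus, for fixed $T,\eta,\ell$ and large $d$, degree $d$ handles safety margins as small as $2^{-d^{1/\kappa}/2}$.

**Corollary 1.** *For every admissible $\beta$, the reach-avoid property holds if and only if (2) is feasible for some $d$.*

*Proof.* Sufficiency is Proposition 1. Conversely, by continuous dependence on initial states, each point of $\mathcal{RA}$ is interior to some $\mathcal{RA}(j,1/j,1/j)$. These sets increase with $j$, so one of them contains a neighbourhood of the compact set $\mathcal X_0$. The compact sets $\mathcal X_0^\delta$ decrease to $\mathcal X_0$, so they eventually lie in this neighbourhood. Apply Theorem 1. ∎

The rest of this section proves Theorem 1.

### A. Tame Functions and Sums of Squares

Put $N=\lceil(e^{CT}+1/\eta+\log(1/\delta)+\ell)^2\rceil$. All objects below are families depending on the instance, and all estimates are uniform.

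An *exponent* is a constant that depends only on $n$ and on exponents chosen earlier. The letter $c$ denotes an exponent and may change between occurrences. Lists of up to $N^c$ objects are required to share their exponents. Statements are asserted for $N$ above a threshold depending on the exponents and on $f,g,h,\beta,R$. We meet this threshold by enlarging $C$.

A number is *tame* if its modulus is at most $2^{N^c}$. A polynomial is tame if its norm is tame and its degree and number of variables are at most $N^c$. A smooth function $F$ on a box is tame if
$$|\partial^\alpha F|\le2^{N^c}(N+|\alpha|)^{c|\alpha|}\quad\text{for all }\alpha.$$
It is *mild* if the factor $2^{N^c}$ can be replaced by $N^c$.

Both classes of functions are closed under sums, products, differentiation and integration in one variable. By Leibniz's rule, a tame polynomial in tame functions is tame. By Faà di Bruno's formula, $F\circ G$ is tame (respectively mild) if $F$ is tame (respectively mild) and $G$ is mild.

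Let $B=\prod_j[a_j,b_j]$ be a box of dimension at most $n+1$, with $|a_j|,|b_j|\le N$ and $b_j-a_j\ge1$. Let $\mathcal T$ consist of the sums of SOS multiples of products of the polynomials $(x_j-a_j)(b_j-x_j)$, the empty product included.

**Definition 3.** Let $F$ be a tame function on $B$ and $\mathbf q$ a list of tame polynomials. We write $F\succeq_{\mathbf q}0$ if, for every exponent $a$, the function $F$ is uniformly within $2^{-N^a}$ of some $\sigma_0+\sum_i\sigma_iq_i$. Here $\sigma_0\in\mathcal T$, the other $\sigma_i$ are SOS, and all terms have degree at most $N^c$, with $c$ depending on $a$. We write $F\succeq_{\mathbf q}G$ for $F-G\succeq_{\mathbf q}0$, and omit an empty list.

**Lemma 1.** *Let $F$ be tame on $B$.*

*(i) For every exponent $a$, some tame polynomial is within $2^{-N^a}$ of $F$ in $C^1(B)$.*

*(ii) If $|F|\le\varepsilon$ on $B$, with $\varepsilon$ tame, then $2^N\varepsilon\pm F\succeq0$. If $F$ is also a polynomial of degree at most $N^c$, then $2^N\varepsilon\pm F\in\mathcal T$, with terms of degree at most $2\deg F$.*

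By (i), the relation $F\succeq_{\mathbf q}0$ is preserved by sums and by multiplication with tame SOS polynomials or squares of tame functions. It is also preserved by fixing, or integrating out, a variable that does not occur in $\mathbf q$: one integrates the Gram matrices. Since $\mathcal T$ is closed under products, $F,G\succeq0$ implies $FG\succeq0$. By (ii), every tame $F$ satisfies $K\pm F\succeq0$ for some tame $K$.

**Lemma 2.** *Let $F(s,y)$ be tame on $B=I\times Y$, where $I$ is an interval. For every exponent $a$ there are tame polynomials $A,Q$ such that, on $Y$,*
$$Q\ge1,\qquad\Big|\min_{s\in I}F(s,y)-\frac{A(y)}{Q(y)}\Big|\le2^{-N^a}.$$

**Lemma 3.** *Let $G_1,\dots,G_k$, with $k\le N^c$, be tame functions satisfying $\min_iG_i\le-1$ at every point of $B$. Then $-1\succeq\sum_i\sigma_iG_i$ for some tame SOS polynomials $\sigma_i$.*

The multipliers from Lemma 3 would destroy a differential inequality. The next lemma replaces them by a monotone transformation.

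**Lemma 4.** *Let $U,q_0$ be tame functions on $B$, let $q=1+q_0^2$, and let $\sigma_+,\sigma_-$ be tame SOS polynomials. There are an odd tame polynomial $\Pi$ with nonnegative coefficients and $\Pi(4^{-N})\ge1$, an integer $j$ with $\deg\Pi\le j\le N^c$, and tame functions $G_\pm$, such that $P=q^{2j}\Pi(U/q)$ satisfies*
$$P-1\succeq G_+^2(\sigma_+U-1),\qquad-P-1\succeq G_-^2(-\sigma_-U-1).$$

### B. Induced Time-rescaled Systems

Let $\mu$ be a power of $1+|x|^2$ of degree at least $\max(\deg f,\deg\beta)$. The field $f/\mu$ has the same orbits as $f$ and has a complete flow $\varphi_t$. Put
$$\tilde{\mathcal L}=\mu^{-1}\mathcal L,\qquad\tilde\beta=\beta/\mu,\qquad\tilde T=1+T\max_{\overline{\mathcal X}}\mu.$$
Let $B_0=[-R,R]^n$ and $B=[0,\tilde T]\times B_0$. Let $Y$ be a centred cube of side $O(T)$ containing $\varphi_t(B_0)$ for all $t\in[0,\tilde T]$.

The functions $f/\mu$ and $\tilde\beta$ are bounded and holomorphic on $\{|\operatorname{Im}z|\le\frac12\}$. By Gronwall's inequality, the flow extends holomorphically to a complex neighbourhood of $[-\tilde T,\tilde T]\times Y$ of radius $e^{-O(T)}$, where it has size $O(T)$. For large $C$ this radius is at least $1/N$. Cauchy's estimates then show that $\varphi$, $g\circ\varphi$, $h\circ\varphi$ and $\tilde\beta\circ\varphi$ are mild.

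Let $\theta(s)=e^{-1/s}$ for $s>0$, and $\theta(s)=0$ otherwise. Define
$$\rho(x)=e^2N\,\theta(-g(x)/\eta),\qquad m(t,x)=\int_0^t\rho(\varphi_sx)\,ds,\qquad\bar m(x)=m(\tilde T,x).$$
Thus $m$ is a clock that runs only inside the target. We claim that each $x\in\mathcal{RA}(T,\eta,\delta)$ has a time $\tau\le\tilde T$ with
$$m(\tau,x)\ge3,\qquad h(\varphi_tx)\le-2^{-N}\quad\forall t\in[0,\tau].\tag{3}$$

The rescaled trajectory reaches $\{g\le-\eta\}$ by time $\tilde T-1$, with $h\le-\delta\le-2^{-N}$ on the way. Since $N\ge e^C/\eta$, it then remains in $\{g\le-\eta/2\}$ for a further time $3/N$, and there $\rho\ge N$. Finally, $g_-$ vanishes where $h$ does. Łojasiewicz's inequality [22, Corollary 2.6.7] gives $g_-^{k_0}\le C_0|h|$ on $\overline{\mathcal X}$, with $k_0,C_0$ depending only on $g,h$. Hence $h\le-2^{-N}$ on $\{g\le-\eta/2\}$ for large $C$. This proves (3).

Next define a stopping density $\omega$ and a discount weight $E$:
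$$\chi(s)=e\,\theta(1-s),\qquad\omega=-\partial_t\chi(m)=-\chi'(m)\,\rho(\varphi_tx),$$
$$E(t,x)=\exp\Big(1+\tilde T\sup|\tilde\beta|-\int_0^t\tilde\beta(\varphi_sx)\,ds\Big).$$
Then $e\le E\le N$ on $B$, and
$$\int_0^{\tilde T}\omega\,dt=1-\chi(\bar m).\tag{4}$$

For $|i|\le2$, the function $s^{i/2}\theta(s)^{1/2}$, extended by zero, satisfies the standard Gevrey bound $O(1)^{k+1}k!^2(1+|s|)$ on its $k$th derivative. Writing $2-m=1+(1-m)$, we see that each of
$$\rho,\quad\omega,\quad\omega(2-m),\quad\chi(m),\quad\chi(m)(2-m),\quad E,\quad E-1\tag{5}$$
is a sum of at most two squares of tame functions. Likewise $-\rho$ is $g$ times such a square. Writing $\rho F=\rho(F+K')-K'\rho$ with $F+K'\succeq0$ gives
$$\rho F\succeq_g0\quad\text{for every tame }F\text{ on }B_0.\tag{6}$$

### C. Discount Value Functions

Let $\gamma=4^{-N}$, and for $y\in Y$ put
$$r_0(y)=\min_{0\le s\le\tilde T}\big(s+\gamma^{-2}h(\varphi_{-s}y)^2\big).$$
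By Lemma 2 there is a quotient $r=A/Q$ of tame polynomials with $|r-(r_0-2\gamma)|\le\gamma/2$ on $Y$. We may assume $Q=1+Q_0^2$. To arrange this, start from a more accurate $A_1/Q_1$ and replace it by $\Lambda^2A_1Q_1/(1+\Lambda^2Q_1^2)$, with $\Lambda$ tame and large.

For $(t,x)\in B$ we have
$$\begin{aligned}|h(x)|\le\gamma^2&\ \Longrightarrow\ r(\varphi_tx)-t\le-\gamma,\\ x\in\mathcal{RA}(T,\eta,\delta),\ m(t,x)<3&\ \Longrightarrow\ r(\varphi_tx)-t\ge\gamma.\end{aligned}\tag{7}$$
For the first line, the choice $s=t$ gives $r_0(\varphi_tx)\le t+\gamma^2$. For the second, (3) gives $h(\varphi_{t-s}x)\le-2^{-N}$ for $s\le t$. The $s$-derivative is at most $N$ in modulus, so $h(\varphi_{t-s}x)\le-2^{-N-1}$ for $s\le t+4\gamma$. For these $s$ the penalty term is at least $4^{N-1}\ge\tilde T+1$. Hence $r_0(\varphi_tx)\ge t+4\gamma$.

The functions $q=Q(\varphi_tx)\ge1$ and $U=A(\varphi_tx)-tq$ are tame on $B$. By (3), (7) and the hypothesis on $\mathcal X_0^\delta$, Lemma 3 applies to each of the lists
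$$(\pm h/\gamma^2,\ U/\gamma),\qquad(-l_i/\delta,\ 2-m,\ -U/\gamma),\qquad(-l_i/\delta,\ 2-\bar m),$$
the last one on $B_0$. It yields tame SOS polynomials $\sigma_\pm,\sigma,\bar\sigma$ with
$$-\sigma_-U-1\succeq_{\pm h}0,\qquad\sigma_+U-1\succeq_{-l}\sigma(2-m),\qquad-1\succeq_{-l}\bar\sigma(2-\bar m).$$

Apply Lemma 4 to obtain $P$. Multiplying the second resulting relation by $\omega$ and the third relation above by $\chi(\bar m)$, and using (5), we get
$$-P\succeq_{\pm h}0,\qquad\omega(P-1)\succeq_{-l}0,\qquad-\chi(\bar m)\succeq_{-l}0.\tag{8}$$

Here $P(t,x)=\hat P(t,\varphi_tx)$ for the polynomial $\hat P(t,y)=Q(y)^{2j}\Pi(r(y)-t)$. Since $\Pi'$ is even with nonnegative coefficients, $-\partial_t\hat P$ is a nonnegative combination of the squares $(Q^{j-i}(A-tQ)^i)^2$. Therefore
$$Z(t,x):=-(\partial_t\hat P)(t,\varphi_tx)\succeq0.\tag{9}$$

Choose a tame $K$ with $K\pm EP\succeq0$. Our value functions are the following tame functions on $B_0$:
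$$V=\int_0^{\tilde T}\omega EP\,dt-K\chi(\bar m),\qquad W=-K\int_0^{\tilde T}\chi(m)\,dt.$$

**Proposition 2.** *We have $V\ge1$ on $\mathcal{RA}(T,\eta,\delta)$, and*
$$V-1\succeq_{-l}0,\qquad-V\succeq_{\pm h}0,\qquad\mathcal LV-\beta V\succeq_{-h,g}0,\qquad\mathcal LW-V\succeq_g0.$$

*Proof.* Let $x\in\mathcal{RA}(T,\eta,\delta)$. Then $\chi(\bar m)=0$ by (3). Wherever $\omega\ne0$ we have $m<1$, so $P\ge\Pi(\gamma)\ge1$ by (7). Now (4) gives $V(x)\ge1$.

By (5) and (8), $\omega EP\succeq_{-l}\omega E\succeq\omega$. Integrating and using (4) and (8) gives
$$V-1\succeq_{-l}-(K+1)\chi(\bar m)\succeq_{-l}0.$$
The relation $-V\succeq_{\pm h}0$ follows directly from (5) and (8).

For the remaining two relations, put $\mathsf D=\partial_t-\tilde{\mathcal L}$. The flow property gives
$$\mathsf D[F(t,\varphi_tx)]=(\partial_tF)(t,\varphi_tx),\qquad\mathsf Dm=\rho(x),\qquad\mathsf DE=-\tilde\beta(x)E.$$
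Write $\equiv$ for equality up to $\rho(x)$ times a tame function. Then $\mathsf D\omega\equiv0$, $\omega(0,x)\equiv0$ and $\tilde{\mathcal L}\chi(m)\equiv-\omega$. Also $\mathsf DP=-Z$, so
$$(\tilde{\mathcal L}-\tilde\beta)(\omega EP)\equiv\partial_t(\omega EP)+\omega EZ.$$
Integrating in $t$ and multiplying by $\mu$, we obtain
$$\begin{aligned}\mathcal LV-\beta V&\equiv\mu\big[\omega(K+EP)\big]_{t=\tilde T}+\mu\int_0^{\tilde T}\omega EZ\,dt+K\beta\chi(\bar m),\\ \mathcal LW-V&\equiv\int_0^{\tilde T}\omega(\mu K-EP)\,dt+K\chi(\bar m).\end{aligned}$$
The term $K\beta\chi(\bar m)$ is $\succeq_{-h,g}0$ because $\beta\in\mathcal Q(-h,g)$. Every other displayed term is $\succeq0$, by (5), (9), the choice of $K$ and the fact that $\mu-1$ is SOS. The omitted terms are covered by (6). ∎

### D. Polynomial Guidance-barrier Functions

Admissibility supplies the slack needed to turn Proposition 2 into exact identities.

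**Proposition 3.** *There are a polynomial $\psi$ and a number $\varepsilon_0>0$, depending only on $f,g,h,\beta,R$, such that*
$$\psi-\varepsilon_0,\ \ \tfrac12-\psi-\varepsilon_0\in\mathcal Q(R^2-|x|^2),\qquad\beta\psi-\mathcal L\psi-\varepsilon_0\in\mathcal Q(-h,g).$$

*Proof.* Let $b=\lambda\beta^2+h_+^2+g_-^2$, with $\lambda>0$ so small that $b\le\tilde\beta$ on $\mathcal D$. This function is $C^1$ and nonnegative, and its zero set is $\mathcal D\cap\{\beta=0\}$. By admissibility and compactness, there is $\tau$ with $\int_0^\tau b(\varphi_sx)\,ds>0$ for all $x\in\mathcal D$. The positive $C^1$ function
$$\psi_0(x)=\int_0^\tau e^{-\int_0^tb(\varphi_sx)ds}\,dt$$
satisfies $\tilde{\mathcal L}\psi_0-b\psi_0=e^{-\int_0^\tau b(\varphi_sx)ds}-1<0$ on $\mathcal D$. Hence $\mathcal L\psi_0<\beta\psi_0$ there.

Approximate $\psi_0$ in $C^1(B_0)$ by a polynomial, and scale it so that $0<\psi<\frac12$ on $B_0$. Schmüdgen's theorem gives $R^2-|x|^2\in\mathcal Q(-h)$, and Putinar's theorem gives the three memberships. ∎

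*Proof of Theorem 1.* Let $\hat V,\hat W$ be tame polynomials within $2^{-N^3}$ of $V,W$ in $C^1(B_0)$. By Proposition 2, each of
$$\hat V-1,\qquad-\hat V,\qquad\mathcal L\hat V-\beta\hat V,\qquad\mathcal L\hat W-\hat V$$
is within $2^{-N^2}$ of an expression as in Definition 3, for the corresponding list. The difference is a polynomial of degree at most $N^c$, and $2^{N-N^2}\le\varepsilon_0$. By Lemma 1(ii), adding $\varepsilon_0$ makes each of the four representations exact.

Next, $\mathcal T\subseteq\mathcal Q(R^2-|x|^2)$ without increase of degree, because the latter set contains each $R^2-x_i^2$ and is closed under products. Also $R^2-|x|^2=-l_1$, and this polynomial has a fixed representation in $\mathcal Q(-h)$. After adding $\varepsilon_0$, the four polynomials therefore lie in the respective sets $\mathcal Q_d$ of (2), with $d\le N^c$.

Put $v=\hat V-\psi$ and $w=\hat W$. Adding the representations of Proposition 3 gives (2) with $\epsilon=\frac12$. Finally, $v\ge\frac12-2^{-N^3}>0$ on $\mathcal{RA}(T,\eta,\delta)$. ∎

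## IV. Examples

In Examples 1–3 we take $\beta=1$. Let $d^*(T,\eta,\delta)$ be the least degree of a polynomial $v$ that satisfies (1) with $w=v$ and is positive on $\mathcal{RA}(T,\eta,\delta)$. Theorem 1, applied to an empty initial set, gives
$$d^*\le(e^{CT}+1/\eta+\log(1/\delta))^\kappa.$$
We show that none of the three terms can be removed, even when no SOS representation is required. Below, $v$ is such a polynomial, of degree $d$. By Proposition 1, $v\le0$ on $\overline{\mathcal X}\setminus\mathcal{RA}$. We use Markov's inequality: on an interval $I$, a polynomial $p$ of degree at most $d$ satisfies $|p'|\le2d^2\max_I|p|/|I|$.

**Example 1 (safety margin).** On $\mathbb R^3$ let $f=(0,0,1)$, $g=x^2+y^2+(z-10)^2-4$ and $h=(x^2+y^2+z^2-400)h_1h_2$, where
$$h_1=(x+1)^2+y^2+(z-2)^2-1,\qquad h_2=x^2+(y+1)^2+(z-5)^2-1.$$
The safe set is a large ball with two disjoint unit balls removed. For $|a|,|b|\le\frac1{10}$ put
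$$\Delta=(1-a)^2+(1-b)^2,\qquad(x+1,y+1)=2(1-b,1-a)/\Delta.$$
Then $x^2+y^2<1$, $(x+1)^2+y^2-1=4a/\Delta$ and $x^2+(y+1)^2-1=4b/\Delta$. So $(x,y,0)\in\mathcal{RA}(10,1,\delta)$ if $a,b\ge\sqrt\delta$, and $(x,y,0)\notin\mathcal{RA}$ if $\min(a,b)\le0$.

The function $\Delta^dv(x,y,0)$ is a polynomial in $(a,b)$ of degree at most $2d$. Let $M$ be the largest odd integer not exceeding $1/(10\sqrt\delta)$. Substitute $a=\sum_i\xi_i/(10M)$ and $b=\sum_i\xi_i'/(10M)$ with $\xi,\xi'\in\{\pm1\}^M$, and subtract a small constant. The result is positive when both sums are positive, and negative otherwise. Sherstov [23] proved that every such polynomial has degree $\Omega(\log M)$. Hence
$$d^*(10,1,\delta)=\Omega(\log(1/\delta)).$$

**Example 2 (target depth).** Let $f=(1,0)$, $h=x^2+y^2-9$ and $g=x^2+y^2-1$, with $T=2$ and $\delta=\frac12$. Put $p(x)=v(x,\sqrt{1-\eta})$ and $G=p'-p$. Then $p(-2)>0\ge p(2)$, so $\int_{-2}^2e^{-x}G\,dx<0$. Moreover $G\ge0$ for $\sqrt\eta\le|x|\le2$. With $M=\max_{[-2,2]}|G|$, these facts give
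$$\int_{-2}^2e^{-x}|G|\,dx\le4e\sqrt\eta\,M.$$
By Markov's inequality, $|G|\ge M/2$ on an interval of length $d^{-2}$. The integral is therefore at least $e^{-2}M/(2d^2)$, and
$$d^*(2,\eta,\tfrac12)=\Omega(\eta^{-1/4}).$$

**Example 3 (hitting time).** Let $f=2x$, $h=x^2-1$ and $g=(x-\frac12)^2-\frac1{16}$. The point $r=e^{-2T}/2$ lies in $\mathcal{RA}(T,\frac1{16},\frac12)$, while $v\le0$ on $[-1,0]$. Let $M=\max_{[-1,r]}|v|>0$.

Since $e^{-t}v(-re^{2t})$ is nondecreasing, $|v(-s)|\le r^{-1/2}|v(-r)|$ for $r\le s\le1$. Since $v$ has a zero in $[0,r]$, Markov's inequality gives $|v|\le4rd^2M$ on $[-r,r]$. Thus $M\le4\sqrt r\,d^2M$, and
$$d^*(T,\tfrac1{16},\tfrac12)\ge e^{T/2}/2.$$

**Example 4 (zero discount factor).** Consider the reversed Van der Pol system $\dot x=-y$, $\dot y=x+(x^2-1)y$. All trajectories inside its periodic orbit $\Gamma$ tend to the origin. Let $\mathcal X$ be a disc containing $\Gamma$. Inside $\Gamma$, take a small disc $\mathcal X_r$ about the origin and any closed disc $\mathcal X_0$. The reach-avoid property holds.

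If a polynomial $v$ satisfies $\mathcal Lv\ge0$ on $\mathcal D$, periodicity makes it constant on $\Gamma$. Odani [24] proved that $\Gamma$ lies on no algebraic curve, so $v$ is constant. It cannot then be positive on $\mathcal X_0$ and nonpositive on $\partial\mathcal X$. So (2) with $\beta=0$ is infeasible at every degree, although it is feasible for every constant $\beta>0$.

## V. Conclusion and Future Work

The discounted program of [1] characterizes the reach-avoid property for compact initial sets, and its degree grows only polylogarithmically as the safety margin vanishes. Every admissible discount function has this guarantee, with the same exponent $\kappa$.

We have not optimized $\kappa$. The proof gives a value that grows with $n$, and the lower bounds do not match it. The theorem also concerns degree rather than numerical conditioning, since the constructed coefficients may be as large as $2^{N^c}$. Finding the sharp exponent, and extending the result to systems with disturbances, are natural next problems.

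## Appendix

### A. Proof of Lemma 1

Rescale $B$ to a cube with sides $[-1,1]$.

(i) The function $F(\cos\vartheta_1,\cos\vartheta_2,\dots)$ is tame. Integrating by parts $j$ times bounds the Chebyshev coefficient of index $\nu\ne0$ by $2^{N^c}(N+j)^{cj}|\nu|_\infty^{-j}$. Take $j=\lceil N^{a+c+1}\rceil$ and truncate the series at $|\nu|_\infty\le(N+j)^{c+1}$. Each omitted coefficient is at most $2^{N^c}|\nu|_\infty^{-j/(c+1)}$. The Chebyshev polynomial $T_\nu$ has first derivatives at most $|\nu|_\infty^2$, so the tail is small enough in $C^1$. The truncation is a tame polynomial.

(ii) If $F$ is a polynomial, the moduli of its Chebyshev coefficients sum to at most $(2\deg F+2)^{n+1}\varepsilon\le2^N\varepsilon$. So it suffices to show $1\pm T_\nu\in\mathcal T$. We have
$$2(1\pm T_\nu)=(1\pm T_\nu)^2+\sum_i\big(1-T_{\nu_i}(x_i)^2\big)\prod_{k<i}T_{\nu_k}(x_k)^2,$$
and $1-T_{\nu_i}(x_i)^2$ is $1-x_i^2$ times a square. For general $F$, apply this to the approximants from (i). ∎

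### B. Rational Approximation and the Proof of Lemma 2

Consider a function $G$ of at most $N^c$ real variables, on a set of tame radius. Call it *approximable* if, for every exponent $a$, there are tame polynomials $A,Q$ with $Q\ge1$ and $|G-A/Q|\le2^{-N^a}$ on that set.

Newman's theorem [16] states that for $j\ge5$ and $p(u)=\prod_{i=0}^{j-1}(u+e^{-i/\sqrt j})$,
$$\Big||u|-u\,\frac{p(u)-p(-u)}{p(u)+p(-u)}\Big|\le3e^{-\sqrt j}\quad\text{on }[-1,1].$$
The constant term of the denominator is at least $e^{-j^{3/2}}$. Hence $|u|$ is approximable on every interval of tame radius, with an even denominator that has nonnegative coefficients and constant term at least 1.

Taking common denominators shows that approximable functions are closed under substitution into a tame polynomial, under absolute values, and under $G\mapsto1/G$ when $G\ge1$.

They are also closed under minima of $N^c$ functions $G_i$. To see this, put $\Theta(u)=\frac12+\frac{|u-\varepsilon|-|u|}{2\varepsilon}$ and $w_i=\prod_j\Theta(G_i-G_j)\ge0$. Then $\sum_iw_i\ge1$, and $\sum_iw_iG_i/\sum_iw_i$ is within $\varepsilon$ of $\min_iG_i$.

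**Lemma 5.** *Let $H(z,y)$ be a tame real polynomial, monic of degree $D$ in $z$, where $y$ ranges over a box of tame radius and dimension at most $n$. Let the tame number $R_0$ bound its complex roots $z_1(y),\dots,z_D(y)$. Suppose $G(y,z_1,\dots,z_D)$ is symmetric in the $z_i$ and approximable in $(y,\operatorname{Re}z,\operatorname{Im}z)$ for $|z_i|\le R_0$. Then $y\mapsto G(y,z(y))$ is approximable.*

*Proof.* Average the numerator and the denominator of an approximant of $G$ over all permutations of the $z_i$. This preserves the accuracy and the lower bound on the denominator. So it suffices to treat a symmetric tame polynomial $G$. Write it as $F(y,z,\bar z)$, where $F(y,z,w)$ is a tame polynomial invariant under simultaneous permutations of $z$ and $w$. Let $\varepsilon=2^{-N^b}$, with the exponent $b$ chosen below.

*Step 1: derivatives separate roots.* This is a complex analogue of Thom's lemma. Let $z,w$ be roots with $|\Delta|\ge\varepsilon$, where $\Delta=w-z$. Put $b_i=\Delta^iH^{(i)}(z)$. Since $b_0=0$, the maximum $b^*=\max_i|b_i|\ge|\Delta|^D$ is attained at some index $j+1\ge1$. Taylor's formula gives
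$$|\Delta|^j\,|H^{(j)}(w)-H^{(j)}(z)|=\Big|\sum_{i\ge1}\frac{b_{j+i}}{i!}\Big|\ge(3-e)b^*\ge\frac{b^*}4.$$
Put $\zeta=H^{(j)}(z)$, $\xi=H^{(j)}(w)$ and $s=|\zeta-\xi|$. Then $s\ge\varepsilon^D/4$, $|\zeta|\le4s$ and $|\xi|\le5s$.

*Step 2: a kernel.* Define
$$k(z,w)=\prod_{j<D}\ \prod_{|i|\le J}\big(4^i+H^{(j)}(z)H^{(j)}(w)\big).$$
Here $J\le N^c$ is so large that every $s$ from Step 1 has some $\lambda=2^i\in[s,2s]$ with $|i|\le J$. Note that $k(z,\bar z)\ge1$. The identity
$$|\lambda^2+\zeta\bar\xi|^2=(\lambda^2+|\zeta|^2)(\lambda^2+|\xi|^2)-\lambda^2|\zeta-\xi|^2$$
shows that $|k(z,\bar w)|^2\le k(z,\bar z)k(w,\bar w)$. For roots with $|z-w|\ge\varepsilon$, Step 1 improves the right side by the factor $1-\frac1{20\cdot29}=\frac{579}{580}$.

*Step 3: approximating conjugation.* For a permutation $\pi$ put $\Omega_\pi=\prod_ik(z_i,z_{\pi(i)})^M$, where $M\le N^c$. Let
$$A=\sum_\pi\Omega_\pi F(y,z,z_\pi),\qquad Q=\sum_\pi\Omega_\pi.$$
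Both are symmetric in the roots, so they are polynomials in $y$ of degree at most $N^c$. On the complex unit polydisc the roots, and hence $A$ and $Q$, have tame size. By Cauchy's estimates $A$ and $Q$ are tame.

For real $y$, conjugation permutes the roots. So $Q$ is the permanent of the matrix $[k(z_i,\bar z_j)^M]$, which is positive semi-definite by Schur's product theorem. Marcus's inequality [25] says that the permanent of a positive semi-definite Hermitian matrix is at least the product of its diagonal entries. Thus
$$Q\ge\prod_ik(z_i,\bar z_i)^M\ge1.$$
By Step 2, always $|\Omega_\pi|\le Q$. Moreover $|\Omega_\pi|\le(579/580)^{M/2}Q$ unless $|z_{\pi(i)}-\bar z_i|<\varepsilon$ for all $i$. Therefore
$$|A/Q-F(y,z,\bar z)|\le D!\,2^{N^c}\big(\varepsilon+(579/580)^{M/2}\big),$$
where this last $c$ is independent of $b$ and $M$. Choose $b$ and $M$ large, and replace $A$ by its real part. ∎

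*Proof of Lemma 2.* By Lemma 1(i) we may replace $F$ by a tame polynomial. Add $2^{-N^c}s^{D+1}$, with $D>\deg F$ and then $c$ large. This changes the minimum negligibly and makes $\partial_sF$ a constant multiple of a tame monic polynomial in $s$, with roots $z_i$.

The minimum is then the least value of $F(\cdot,y)$ at the endpoints of $I$ and at the points of $I$ nearest to the numbers $\operatorname{Re}z_i$. For $I=[s_0,s_1]$, the nearest point to $u$ is $(s_0+s_1+|u-s_0|-|u-s_1|)/2$. This least value is a symmetric approximable function of the roots, so Lemma 5 applies. ∎

### C. Proof of Lemma 3

Rescale $B$ to $[-1,1]^\nu$, where $\nu\le n+1$.

*Claim.* If a tame polynomial $p$ is at least 1 on $[-2,2]^\nu$, then $S^2p-1\in\mathcal T$ for some tame polynomial $S$, with terms of degree at most $N^c$.

We use induction on $\nu$, the case $\nu=0$ being trivial. Write the variables as $(t,y)$ and put
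$$H=p-\tfrac12+(2t/3)^{2D-2}(t^2-1).$$
For a large enough $D\le N^c$ with $D>\deg p$, we have $H\ge0$ on $\mathbb R\times[-2,2]^{\nu-1}$. Indeed, the added term is at least $-\frac12$ for $|t|\le1$, is nonnegative for $|t|\ge1$, and dominates $|p-\frac12|$ for $|t|\ge2$.

The leading coefficient of $H$ in $t$ is $\lambda=(2/3)^{2D-2}$. Hence $H=\lambda|\Phi|^2$ for real $t$, where $\Phi$ is monic of degree $D$ in $t$ and has its roots in the closed upper half-plane. In terms of the roots $z_j$ of $H$, the $k$th power sum of the roots of $\Phi$ is
$$\tfrac12\sum_j\big(\operatorname{Re}z_j+\mathrm i\,|\operatorname{Im}z_j|\big)^k.$$
By Newton's identities, the coefficients of $\Phi$ are tame polynomials in the first $D$ power sums. By Lemma 5, their real and imaginary parts are approximable in $y$.

Take accurate approximants with a common denominator $q(y)\ge1$. This gives a tame complex polynomial $\hat\Phi$ with leading term $qt^D$, and tame polynomials $e_j(y)$, such that
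$$q^2H=\lambda|\hat\Phi|^2+\sum_{j=0}^{2D-1}e_jt^j,\qquad|e_j|\le\frac{q^2}{6D}\ \text{ on }[-2,2]^{\nu-1}.$$
Then $p_1=q^4/4-2D\sum_je_j^2$ is at least $\frac19$ on that cube. Expanding verifies the identity
$$q^4p-p_1=\lambda q^2|\hat\Phi|^2+q^4(2t/3)^{2D-2}(1-t^2)+\frac1{8D}\sum_{j=0}^{2D-1}\Big[(q^2t^j+4De_j)^2+q^4(1-t^{2j})\Big].$$
The right side lies in $\mathcal T$. By induction, $9S_1^2p_1-1\in\mathcal T$ for some tame $S_1$. The choice $S=3S_1q^2$ proves the claim.

Now choose tame polynomials $\hat G_i$ within $2^{-N-2}$ of $G_i$, and put $q_i=\hat G_i+\frac14$. Then $q_i\succeq G_i$ by Lemma 1(ii), and $\min_iq_i\le-\frac12$ on $B$. Append to this list the polynomials $K(1-x_j^2)$. The $q_i$ have tame Lipschitz constants, so for some tame $K$ the minimum of the enlarged list is at most $-\frac14$ on $[-2,2]^\nu$.

On that cube, $\sum_i(q_i)_-^2q_i\le-\frac1{64}$. Approximate the functions $(q_i)_-$ by $A_i/Q$, with a common $Q\ge1$, so accurately that
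$$p=-128\sum_iA_i^2q_i\ge1.$$
The claim gives $-1-\sum_i\sigma_iq_i\in\mathcal T$ with $\sigma_i=128S^2A_i^2$. The appended terms $\sigma_iq_i$ belong to $\mathcal T$, and the others satisfy $\sigma_iq_i\succeq\sigma_iG_i$. The lemma follows. ∎

### D. Proof of Lemma 4

Choose a tame $K_1\ge4^N$ with $K_1\succeq\sigma_\pm q$, and then a tame $K_2\ge2$ with $K_2^2\succeq K_1^2U^2$.

Let $\alpha(u)$ be a Newman approximant with $|\alpha(u)-|u||\le\frac18$ on $[-K_2,K_2]$. Its denominator $\Lambda(u)\ge1$ is even, with nonnegative coefficients. On this interval,
$$\varrho:=\tfrac12(\alpha+u)+\tfrac18\in[u_+,\,u_++\tfrac14],\qquad\vartheta:=\alpha-u+\tfrac78\in[2u_-+\tfrac34,\,2u_-+1].$$
Define the tame polynomials
$$\Pi_0=4u\Lambda^4,\qquad S=2\Lambda^2\vartheta,$$
$$P_0=\Pi_0-1+S^2(1-\varrho),\qquad P_1=S^2(\varrho-u),\qquad P_2=S^2\varrho.$$
For all $s$ and $u$,
$$\Pi_0(u)-1=S(u)^2(su-1)+P_0(u)+sP_1(u)+(1-s)P_2(u).\tag{10}$$

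Clearly $P_1,P_2\ge0$ on the interval. For $P_0=4\Lambda^4\big(u+\vartheta^2(1-\varrho)\big)-1$ there are two cases.

- If $u\ge0$, then $u+\vartheta^2(1-\varrho)\ge(1-\vartheta^2)u+\frac34\vartheta^2\ge\frac{27}{64}$.
- If $u\le0$, then $u+\vartheta^2(1-\varrho)\ge u+\frac34\big(\frac9{16}+3|u|\big)\ge\frac{27}{64}$.

So $P_0\ge0$ on the interval as well. By the Markov–Lukács theorem, $P_i=a_i^2+(K_2^2-u^2)b_i^2$ for polynomials $a_i,b_i$ of degree at most $\deg P_i$. These are tame, since $a_i^2,b_i^2\le P_i$ on $[-1,1]$.

Let $j\le N^c$ exceed all these degrees. Substitute $u=K_1U/q$ and $s=\sigma_+q/K_1$ in (10), and multiply by $q^{2j}$. The functions $G_+=q^jS(u)$, $q^ja_i(u)$ and $q^{j-1}b_i(u)$ are tame. Moreover $su=\sigma_+U$, and
$$s\succeq0,\qquad1-s\succeq0,\qquad q^2(K_2^2-u^2)=K_2^2q^2-K_1^2U^2\succeq0,\qquad q^{2j}\succeq1.$$
Hence $q^{2j}\Pi_0(u)-1\succeq G_+^2(\sigma_+U-1)$. This is the first assertion, with $\Pi(\cdot)=\Pi_0(K_1\,\cdot)$. Since $\Pi_0$ is odd, the same argument with $-U$ and $\sigma_-$ gives the second. Finally, $\Pi(4^{-N})\ge\Pi_0(1)\ge1$. ∎
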